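# From the Cover Number of a Matrix to its Approximate Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a matrix has low rank, then few cubes suffice to cover the convex hull of its columns. We study the converse. Suppose that, for every $\delta>0$, the hull can be covered by $\exp(\delta^{-p})$ cubes of radius $\delta$. How large can the $\epsilon$-approximate rank be? We show that the answer is $\Theta(\epsilon^{-2p/(2-p)})$ for $p<1$ and $\exp(\Theta(\epsilon^{-p}))$ for $p>1$. At $p=1$ it lies between $\epsilon^{-4+o(1)}$ and $O(\epsilon^{-5})$, so there is a jump on each side of this point. The upper bound for $p<1$ holds in every normed space and is a sharp converse to Carl's inequality: a convex set with entropy numbers $O(k^{-\alpha})$, $\alpha>1$, has Kolmogorov widths $O(k^{1/2-\alpha})$. The classical bound is $O(k^{1-\alpha})$.

**Keywords and phrases** Cover number, Approximate rank, Factorization norms, Kolmogorov widths

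## 1 Introduction

Suppose that we know how many cubes of each size it takes to cover $\mathrm{conv}(A)$, the convex hull of the columns of a real matrix $A$, and we wish to approximate $A$ by a matrix of low rank. Following Alon, Lee and Shraibman [1], let the *cover number* $N_\delta(A)$ be the least number of $\ell_\infty$ balls of radius $\delta$ that cover $\mathrm{conv}(A)$. Let $\mathrm{rank}_\epsilon(A)$ be the least rank of a matrix that differs from $A$ by at most $\epsilon$ in every entry. Low approximate rank gives small covers, and this is the basis of the algorithms for Nash equilibria and dense subgraphs in [1, 2].

In the other direction, [1, Theorem 25] shows that $\mathrm{rank}_\epsilon(A)=d$ forces $N_{\epsilon/d}(A)=\Omega(2^d/\sqrt d)$. That paper also shows that no such statement holds at a fixed scale, because of random sign matrices. We ask what the cover numbers at *all* scales together say about the approximate rank. For $p>0$, let $\mathcal A_p$ be the family of real matrices, of any size, satisfying $\ln N_\delta(A)\le\delta^{-p}$ for every $\delta>0$. Put
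$$R_p(\epsilon)=\max_{A\in\mathcal A_p}\mathrm{rank}_\epsilon(A).$$
Rounding the columns to the centers of a cover gives $R_p(\epsilon)\le\exp(\epsilon^{-p})$. The result of [1] gives $R_p(\epsilon)=O(\epsilon^{-p/(1-p)})$ for $p<1$, with an exponent that tends to infinity as $p$ approaches 1.

In this paper we show that the true exponent stays below 2 throughout that range. For fixed $p$ and $\epsilon\to0$, we prove
$$
\begin{aligned}
&R_p(\epsilon)=\Theta\big(\epsilon^{-2p/(2-p)}\big) &&\text{if } p<1,\\
&\Omega\big(\epsilon^{-4}/\ln^3(1/\epsilon)\big)\le R_p(\epsilon)\le O(\epsilon^{-5}) &&\text{if } p=1,\\
&R_p(\epsilon)=\exp\big(\Theta(\epsilon^{-p})\big) &&\text{if } p>1.
\end{aligned}
$$
We do not determine the exponent at $p=1$, but the bounds separate this case from both of its neighbors.

The same question makes sense for a convex set $K$ in any real normed space. The entropy number $e_k(K)$ is the infimum of the radii for which $2^{k-1}$ balls cover $K$. The Kolmogorov width $d_k(K)$ is the infimum of those $\epsilon$ for which $K$ lies within $\epsilon$ of a subspace of dimension at most $k$. By Carl's inequality [4], a bounded set with $d_k=O(k^{-\alpha})$ has $e_k=O(k^{-\alpha})$. The classical converse is $d_k=O(ke_k)$ [15, 12.3.2], and Ullrich [18] recently extended it to linear approximation of operators. Better converses are known when a Hilbert space is involved or under type assumptions (see [8, 17]). To our knowledge, the factor $k$ has not been improved for general spaces.

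We show that $e_k=O(k^{-\alpha})$ with $\alpha>1$ always implies $d_k=O(k^{1/2-\alpha})$. This rate is familiar from the Sobolev classes $W^\alpha_1$ in the uniform norm (see [9]), and our result says that no convex set in any space does worse. The matrix lower bounds show that the exponent is optimal, and that no such uniform estimate holds for $1/2<\alpha\le1$.

The main tool is a factorization theorem. In [1], covers are constructed from a factorization through Euclidean space. We show that when $p<1$, small covers in turn produce a factorization, in which both factors have small Gaussian width at every scale. This extends Pisier's theorem on regular ellipsoids [16, Chapter 7] from one convex body to a pair of bodies. The optimal form of the one-body theorem was recently found by Paouris and Pathak [14].

## 2 Cover Number Bounds on the Approximate Rank

We first state the factorization theorem and derive the upper bounds. Its proof is in Section 3.

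Throughout, $C$ and $c$ are positive constants that depend only on $p$ and may change from line to line. A *body* is a compact, convex, origin-symmetric subset of $\mathbb R^r$ with nonempty interior. Its polar is denoted by $K^\circ$, and $N(K,L)$ is the least number of translates of $L$ that cover $K$. We write $|x|$ for the Euclidean norm, $B_2$ for its unit ball, and $G$ for a standard Gaussian vector. The Gaussian width of $K$ is $w(K)=\mathbb E\max_{x\in K}\langle x,G\rangle$.

► **Theorem 1.** *Let $0<p<1$, and let $K,Q\subset\mathbb R^r$ be bodies with $\ln N(K,\delta Q^\circ)\le\delta^{-p}$ for all $\delta>0$. Then there is an invertible matrix $S$ such that, for all $t>0$,*
$$w(SK\cap tB_2)\le Ct^{1-p}\qquad\text{and}\qquad w(S^{-T}Q\cap tB_2)\le Ct^{1-p}.$$

For a matrix $A=XY$, one should think of $K$ as generated by the columns of $Y$ and of $Q$ as generated by the rows of $X$. The theorem then provides the factorization $A=(XS^{-1})(SY)$. Note that replacing $(K,Q)$ by $(SK,S^{-T}Q)$ does not change $N(K,\delta Q^\circ)$.

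### 2.1 The Case $p<1$

We use Sudakov's inequality and the low $M^*$ estimate of Pajor and Tomczak-Jaegermann.

► **Lemma 2** ([13], [16, Chapter 5]). *There is an absolute constant $C$ such that, for every body $K$:*

1. *$\ln N(K,tB_2)\le C(w(K)/t)^2$ for all $t>0$.*
2. *For every $k\ge1$ there is a subspace $V$ of codimension at most $k$ with $K\cap V\subseteq Ck^{-1/2}w(K)B_2$.*

The second part will be combined with the implication
$$K\cap V\subseteq tB_2\quad\Longrightarrow\quad B_2\subseteq V^\perp+tK^\circ. \tag{1}$$
To see (1), let $x\in B_2$. The functional $\langle x,\cdot\rangle$ is at most $t$ on $K\cap V$. By the Hahn–Banach theorem, it agrees on $V$ with some $x'\in tK^\circ$, and then $x-x'\in V^\perp$.

► **Lemma 3.** *Let $K$ be a body with $w(K\cap tB_2)\le Ct^{1-p}$ for all $t>0$. For every $k\ge1$ there are subspaces $E_1,E_2$ of dimension at most $k$ such that*
$$K\subseteq E_1+Ck^{1/2-1/(2p)}B_2,\qquad B_2\subseteq E_2+Ck^{-1/(2p)}K^\circ.$$

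**Proof.** The part of $K$ inside a ball of radius $2t$ lies in a translate of $2K\cap4tB_2$. By Sudakov's inequality,
$$\ln N(K,tB_2)\le\ln N(K,2tB_2)+Ct^{-2p}.$$
Iterating gives $\ln N(K,tB_2)\le Ct^{-2p}$. Fix $t=C'k^{-1/(2p)}$ with $C'$ large, so that $e^k$ balls of radius $t$ cover $K$.

Suppose that $K$ is not within distance $\sigma$ of any subspace of dimension at most $k$. Choose $x_1,\dots,x_k\in K$, each at distance more than $\sigma$ from the span of its predecessors. The convex hull of $\pm x_1,\dots,\pm x_k$ has $k$-dimensional volume at least $(2\sigma)^k/k!$. Each ball of the cover meets it in volume at most $(Ct/\sqrt k)^k$. Hence $\sigma\le C\sqrt k\,t$, which proves the first inclusion.

For the second, apply Lemma 2 to $K\cap tB_2$. On the resulting subspace $V$, all points of this body have length at most $Ck^{-1/2}t^{1-p}$, which is less than $t$ if $C'$ is large. By convexity $K\cap V\subseteq tB_2$. Now use (1). ◀

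► **Theorem 4.** *Let $0<p<1$, and let $K,L$ be bodies with $\ln N(K,\delta L)\le\delta^{-p}$ for all $\delta>0$. For every $k\ge1$ there is a subspace $E$ of dimension at most $2k$ with $K\subseteq E+Ck^{1/2-1/p}L$.*

**Proof.** Put $Q=L^\circ$. By Theorem 1 we may assume that $K$ and $Q$ both satisfy the hypothesis of Lemma 3. Combine the first inclusion for $K$ with the second inclusion for $Q$. ◀

To handle a convex set $K$ that is not symmetric, take $x_0,\dots,x_n\in K$ and let $K_0$ be the convex hull of the vectors $\pm(x_i-x_0)$. Since $K_0\subseteq K-K$, the unit ball $L$ of any norm satisfies
$$N(K_0,2\delta L)\le N(K,\delta L)^2. \tag{2}$$

► **Corollary 5.** *Let $\alpha>1$ and $p=1/\alpha$.*

1. *If $K$ is a convex set in a real normed space and $e_k(K)\le k^{-\alpha}$ for all $k\ge1$, then $d_k(K)\le Ck^{1/2-\alpha}$ for all $k\ge1$.*
2. *$R_p(\epsilon)=O(\epsilon^{-2p/(2-p)})$.*

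**Proof.** Let $L$ be the unit ball of the space, and suppose that $\ln N(K,\delta L)\le\delta^{-p}$ for all $\delta$. For $\eta>0$, choose a finite $\eta$-net $x_0,\dots,x_n$ inside $K$ and form $K_0$. The centers of a cover of $K_0$ can be moved into its span at the cost of doubling the radius. Thus, by (2), Theorem 4 applies in this span to $cK_0$. Adding $x_0$ to the resulting subspace and letting $\eta\to0$ gives
$$d_{2k+1}(K)\le Ck^{1/2-1/p}.$$

In the first statement, the assumed covering bound follows by taking $k=\lfloor\delta^{-p}\rfloor+1$, and the remaining widths satisfy $d_2\le d_1\le2$. For the second statement, take $K=\mathrm{conv}(A)$ in the $\ell_\infty$ norm and note that $d_k(K)<\epsilon$ implies $\mathrm{rank}_\epsilon(A)\le k$. ◀

### 2.2 The Case $p=1$

Here we use the $\gamma_2$ norm, which has two equivalent definitions (see [1, Section 3.1]). It is the maximum trace norm of $\mathrm{diag}(u)A\,\mathrm{diag}(v)$ over unit vectors $u,v$. It is also the least $\gamma$ for which $A=XY$, with the rows of $X$ of length at most $\gamma$ and the columns of $Y$ of length at most 1. The next lemma follows the determinant argument of Matoušek, Nikolov and Talwar [11].

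► **Lemma 6.** *Let $A$ be an $m$-by-$n$ matrix, and let $K$ be the convex hull of its columns and their negatives. If $\ln N(K,[-\delta,\delta]^m)\le1/\delta$ for all $\delta>0$, then $\gamma_2(A)\le e(1+\ln n)$.*

**Proof.** Let $A_{I,J}$ be a $k$-by-$k$ submatrix. The convex hull of its columns and their negatives has volume $2^k|\det A_{I,J}|/k!$, and is covered by $e^k$ cubes of side $2/k$. Hence $|\det A_{I,J}|\le k!\,(e/k)^k$.

Let $\sigma_k$ be the $k$th singular value of $\mathrm{diag}(u)A\,\mathrm{diag}(v)$. For a unit vector $u$ we have $\sum_{|I|=k}\prod_{i\in I}u_i^2\le1/k!$. The Cauchy–Binet formula therefore gives
$$\sigma_k^{2k}\le\sum_{|I|=|J|=k}(\det A_{I,J})^2\prod_{i\in I}u_i^2\prod_{j\in J}v_j^2\le(e/k)^{2k}.$$
So $\sigma_k\le e/k$, and we sum over $k\le n$. ◀

► **Theorem 7.** *$R_1(\epsilon)=O(\epsilon^{-5})$.*

**Proof.** Given $A\in\mathcal A_1$, take a maximal set of columns with pairwise $\ell_\infty$ distances greater than $\epsilon/2$. It has $n\le N_{\epsilon/4}(A)\le e^{4/\epsilon}$ elements. Subtract one of these columns from all of them, and call the resulting $n$-column matrix $A'$. Then $\mathrm{rank}_\epsilon(A)\le1+\mathrm{rank}_{\epsilon/2}(A')$. By (2), Lemma 6 applies to $A'/4$, so $\gamma=\gamma_2(A')=O(1/\epsilon)$.

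Write $A'=XY$ as in the definition of $\gamma_2$, where we may assume that the columns of $Y$ span the inner space. The convex hull of these columns and their negatives has Gaussian width at most $\sqrt{2\ln(2n)}$. By Lemma 2 and (1), all rows of $X$ can be moved into a subspace of dimension $k$ while changing each entry of $XY$ by at most $C\gamma\sqrt{\ln(2n)/k}$. This is at most $\epsilon/2$ for some $k=O(\epsilon^{-5})$. ◀

## 3 A Factorization Theorem

We now prove Theorem 1. As in the work of Figiel and Tomczak-Jaegermann [7] and of Pisier [16], we choose an extremal Euclidean structure and use its optimality condition. In our setting, this condition forces $K$ and $Q$ to be wide in many common directions at comparable scales. That gives a lower bound on the cover number.

### 3.1 A Gaussian Potential

For a map $\phi:\mathbb R^r\to\mathbb R^r$, write
$$\|\phi\|^2=\mathbb E|\phi(G)|^2,\qquad W(\phi)=\mathbb E\,\phi(G)G^T.$$
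The degree one part of the Hermite expansion of $\phi$ is $z\mapsto W(\phi)z$. If $\phi$ is odd, its degree zero part vanishes. For $0\le\rho\le1$, the noise operator
$$U_\rho\phi(z)=\mathbb E\,\phi\big(\rho z+\sqrt{1-\rho^2}\,G\big)$$
multiplies the degree $j$ part by $\rho^j$. It preserves the properties of being odd, being 1-Lipschitz, and taking values in a given body.

We use two standard facts about a $\lambda$-Lipschitz real function $h$ with $\mathbb Eh(G)=0$ (see [3]). They are the Poincaré inequality $\mathbb Eh(G)^2\le\mathbb E|\nabla h(G)|^2$ and the concentration inequality $\mathbb Ee^{h(G)}\le e^{\lambda^2/2}$.

Our potential is a penalized width, of the kind used in the analysis of least squares estimators [5]:
$$F(K)=\mathbb E\max_{x\in K}\Big(\langle x,G\rangle-\tfrac12|x|^2\Big).$$
It is monotone in $K$. The maximum is attained at $\Pi_K(G)$, the point of $K$ nearest to $G$. For a body $K$, the map $\Pi_K$ is odd and 1-Lipschitz. Define
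$$J(K)=W(\Pi_K)-\mathbb E\,\Pi_K(G)\Pi_K(G)^T.$$

► **Lemma 8.** *For every body $K$:*

1. *$\|\Pi_K\|^2\le2F(K)$.*
2. *$J(K)$ and $W(\Pi_K)$ are symmetric, and $0\preceq J(K)\preceq W(\Pi_K)\preceq I$.*
3. *The function $S\mapsto F(SK)$ is continuously differentiable on the invertible matrices, and its derivative at $I$ in direction $H$ is $\mathrm{Tr}(HJ(K))$.*

**Proof.** Let $x=\Pi_K(z)$. Since $0\in K$, we have $\langle x,z-x\rangle\ge0$. Thus $\langle x,z\rangle-|x|^2/2\ge|x|^2/2$, which gives the first statement.

The map $\Pi_K$ is the gradient of the convex function $z\mapsto\max_{x\in K}(\langle x,z\rangle-|x|^2/2)$. Its Jacobian $P(z)$ is therefore symmetric, with $0\preceq P(z)\preceq I$, almost everywhere. Gaussian integration by parts gives $W(\Pi_K)=\mathbb EP(G)$. By the Poincaré inequality,
$$\mathbb E\langle u,\Pi_K(G)\rangle^2\le\mathbb E|P(G)u|^2\le u^TW(\Pi_K)u$$
for all $u$. This gives the second statement.

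For invertible $S$, the function $\langle Sx,z\rangle-|Sx|^2/2$ has a unique maximizer $x\in K$, which depends continuously on $S$. By the envelope theorem, the maximum has derivative $\langle Hx,z-Sx\rangle$ in direction $H$. This is $O(1+|z|)$ locally uniformly in $S$, so we may differentiate under the expectation. ◀

The next lemma is the main use of the assumption $p<1$. Extracting the linear part of a map by a combination of noise operators is an idea from the theory of $K$-convexity [16, Chapter 2].

► **Lemma 9.** *For every $q\in(0,1)$ there are $a\in(0,1)$ and $C_0\ge1$ with the following property. Let $K$ be a body with $F(tK)\le\nu t^q$ for all $t>0$. Let $\phi:\mathbb R^r\to K$ be odd, with $\|\phi\|^2\le2\nu$, and suppose that $W=W(\phi)$ is symmetric with $0\preceq W\preceq I$. Then $\mathrm{Tr}(W^a)\le C_0\nu$.*

**Proof.** Choose an integer $h\ge1$ with $q'=q(1+1/h)<1$, and choose $a\in(q',1)$. By Vandermonde's determinant there are $c_1,\dots,c_h$ such that $\sum_lc_l(l/h)^j$ equals 1 for $j=1$ and equals 0 for $2\le j\le h$. Put $\kappa=\sum_l|c_l|\ge1$.

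Fix $\theta\in(0,1]$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $W$ with eigenvalue at most $\theta$, and let $\tau=\mathrm{Tr}(WP)$. The map $\tilde\phi(z)=\mathbb E\,\phi(Pz+(I-P)G)$ is odd and takes values in $K$. It satisfies $\|\tilde\phi\|^2\le2\nu$ and $W(\tilde\phi)=WP$. Set $\rho=\theta^{1/h}$ and
$$\Phi=\frac1\rho\sum_{l=1}^hc_lU_{\rho l/h}\tilde\phi.$$
This operation keeps the degree one part of $\tilde\phi$ and removes degrees $2,\dots,h$. It multiplies each higher degree by a number of absolute value at most $\kappa\rho^h=\kappa\theta$. Hence
$$\mathbb E\langle\Phi(G),G\rangle=\tau,\qquad\|\Phi\|^2\le\theta\tau+2\kappa^2\theta^2\nu.$$

The point $\Phi(G)/\theta$ lies in $\kappa\theta^{-1-1/h}K$. Using it in the definition of $F$ gives
$$\frac{\tau}{2\theta}-\kappa^2\nu\le F\big(\kappa\theta^{-1-1/h}K\big)\le\nu\kappa^q\theta^{-q'}.$$
So $\tau\le4\kappa^2\nu\theta^{1-q'}$. The eigenvalues in $(\theta/2,\theta]$ therefore contribute at most $(\theta/2)^{a-1}\tau\le8\kappa^2\nu\theta^{a-q'}$ to $\mathrm{Tr}(W^a)$. Sum over $\theta=1,\frac12,\frac14,\dots$. ◀

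### 3.2 Lower Bounds on the Cover Number via Correlation

► **Lemma 10.** *Let $K,Q$ be bodies, $\nu>0$ and $0<\eta\le1$. Let $\phi:\mathbb R^r\to K$ and $\chi:\mathbb R^r\to Q$ be odd and 1-Lipschitz, with*
$$\|\phi\|^2\le2\nu,\qquad\|\chi\|^2\le2\nu,\qquad\mathrm{Tr}\big(W(\phi)^TW(\chi)\big)\ge\eta\nu.$$
*Then $\ln N(K,\delta Q^\circ)\ge2^{-10}\eta^4\nu$ for $\delta=\eta^2\nu/32$.*

**Proof.** Let $\rho=\eta/4$ and $\xi=U_\rho\chi$. Apply the Cauchy–Schwarz inequality to the Hermite terms of degree at least two to get
$$\mathbb E\langle\phi(G),\xi(G)\rangle\ge\rho\eta\nu-2\rho^2\nu=\eta^2\nu/8.$$

Cover $K$ by $N$ translates of $\delta Q^\circ$. Partition the probability space according to the first translate that contains $\phi(G)$, and discard null parts. Let $\pi_i$ be the probability of the $i$th part. Let $x_i$ and $y_i$ be the conditional means of $\phi(G)$ and $\xi(G)$ on it. On this part, $\phi(G)-x_i\in2\delta Q^\circ$ and $\xi(G)\in Q$. Therefore
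$$\sum_i\pi_i\langle x_i,y_i\rangle\ge\eta^2\nu/8-2\delta=\eta^2\nu/16.$$

By Jensen's inequality, $\sum_i\pi_i|x_i|^2\le2\nu$. By Jensen's inequality and Gaussian concentration,
$$\pi_ie^{|y_i|^2}\le\mathbb Ee^{\langle y_i,\xi(G)\rangle}\le e^{|y_i|^2/2}.$$
Thus $\sum_i\pi_i|y_i|^2\le2\sum_i\pi_i\ln(1/\pi_i)\le2\ln N$. The Cauchy–Schwarz inequality now gives $\eta^2\nu/16\le2\sqrt{\nu\ln N}$. ◀

### 3.3 Choosing the Factorization

**Proof of Theorem 1.** Let $q=2p/(1+p)<1$. For $s>0$ and invertible $S$, define
$$\Psi(s,S)=s^{-q}\big(F(sSK)+F(sS^{-T}Q)\big),\qquad f(S)=\sup_{s>0}\Psi(s,S).$$
Every body satisfies $0<F(sK)\le\min\{s\,w(K),r/2\}$. So, locally uniformly in $S$, the supremum is attained in a compact subinterval of $(0,\infty)$, and $f$ is continuous. If $SK$ or $S^{-T}Q$ contains a vector $v\ne0$, then taking $s=1/|v|$ shows that $f(S)\ge c|v|^q$. Thus $f(S)\to\infty$ when $S$ or $S^{-1}$ becomes unbounded, and $f$ attains its minimum. Changing coordinates, we assume that the minimum is attained at $I$, and write $f=f(I)$.

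It suffices to show that $f\le C$. Indeed,
$$s\,w(K\cap tB_2)-s^2t^2/2\le F(sK)\le fs^q,$$
and the choice $s=t^{-1-p}$ gives $w(K\cap tB_2)\le(f+\frac12)t^{1-p}$. The same holds for $Q$.

Call $s$ *active* if $\Psi(s,I)=f$. The active scales form a compact set. Differentiating in $s$ and using Lemma 8, we find that every active $s$ satisfies
$$\mathrm{Tr}\,J(sK)+\mathrm{Tr}\,J(sQ)=qfs^q. \tag{3}$$

The gradient of $\Psi(s,\cdot)$ at $I$ is $s^{-q}(J(sK)-J(sQ))$. Zero lies in the convex hull of these gradients over the active scales. Otherwise, some direction $H$ would have negative inner product with all of them, and compactness would give $f(I+\lambda H)<f$ for small $\lambda>0$. Hence there are finitely many active scales $s$, with weights $\mu_s>0$, such that
$$\sum_s\mu_sJ(sK)=\sum_s\mu_sJ(sQ). \tag{4}$$

For $i\in\mathbb Z$, put $s_i=2^{i/q}$ and $\nu_i=fs_i^q=2^if$. Let *block $i$* consist of the scales in (4) that lie in $(s_{i-1},s_i]$. From now on, indices range over nonempty blocks. Let $\lambda_i$ be the total weight of block $i$. Let $\phi_i,\chi_i,X_i,Y_i$ be the weighted averages over this block of $\Pi_{sK},\Pi_{sQ},J(sK),J(sQ)$, respectively.

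The maps $\phi_i$ and $\chi_i$ are odd and 1-Lipschitz, and take values in $s_iK$ and $s_iQ$. By Lemma 8, their squared norms are at most $2\nu_i$, and
$$0\preceq X_i\preceq W(\phi_i)\preceq I,\qquad0\preceq Y_i\preceq W(\chi_i)\preceq I. \tag{5}$$
Both $F(ts_iK)$ and $F(ts_iQ)$ are at most $\nu_it^q$. So Lemma 9 and monotonicity of eigenvalues give
$$\mathrm{Tr}(X_i^a)\le C_0\nu_i,\qquad\mathrm{Tr}(Y_i^a)\le C_0\nu_i. \tag{6}$$
Finally, (3) and (4) give $\mathrm{Tr}(X_i+Y_i)\ge q\nu_i/2$ and $\sum_i\lambda_iX_i=\sum_i\lambda_iY_i$.

► **Claim 11.** *There are blocks $i,j$ with $\mathrm{Tr}(X_iY_j)\ge c\max\{\nu_i,\nu_j\}$.*

**Proof.** Choose $i$ to maximize $2^i\lambda_i$. The claim and the facts above are symmetric in $X$ and $Y$, so we may assume that $\mathrm{Tr}\,X_i\ge q\nu_i/4$.

Define $\theta$ by $C_0\theta^{1-a}=q/8$. By (6), the eigenvalues of $X_i$ below $\theta$ sum to at most $q\nu_i/8$. The other eigenvalues are at most 1, so their eigenvectors span a subspace $E$ of dimension at least $q\nu_i/8$.

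By the choice of $i$,
$$X_i\preceq\sum_j\frac{\lambda_j}{\lambda_i}Y_j\preceq\sum_j2^{i-j}Y_j=Z_-+Z_0+Z_+.$$
Here $Z_-$, $Z_0$ and $Z_+$ collect the terms with $j<i-b$, $|j-i|\le b$ and $j>i+b$, for an integer $b$ to be chosen. By (5), $Z_+\preceq2^{-b}I$. For $0<a<1$, the function $Z\mapsto\mathrm{Tr}(Z^a)$ is subadditive on positive semidefinite matrices [12]. Thus (6) gives
$$\mathrm{Tr}(Z_-^a)\le C_0\nu_i\sum_{l>b}2^{-(1-a)l}.$$
Choose $b$, depending only on $q$, so that this is at most $(\theta/4)^aq\nu_i/16$ and also $2^{-b}\le\theta/4$. Then $Z_-$ has at most $q\nu_i/16$ eigenvalues greater than $\theta/4$.

Let $E'$ be the subspace of $E$ orthogonal to the corresponding eigenvectors. Then $\dim E'\ge q\nu_i/16$, and every unit vector $x\in E'$ satisfies
$$x^TZ_0x\ge\theta-\theta/4-\theta/4=\theta/2.$$
Since $X_i$ dominates $\theta$ times the projection onto $E'$, we get $\mathrm{Tr}(X_iZ_0)\ge\theta^2q\nu_i/32$. The coefficients in $Z_0$ sum to at most $2^{b+1}$, so some $j$ with $|j-i|\le b$ has $\mathrm{Tr}(X_iY_j)\ge c\nu_i$. As $\nu_j\le2^b\nu_i$, the claim follows. ◀

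Take $i,j$ from the claim, and put $s=\max\{s_i,s_j\}$ and $\nu=fs^q$. By (5),
$$\mathrm{Tr}\big(W(\phi_i)W(\chi_j)\big)\ge\mathrm{Tr}(X_iY_j)\ge c\nu.$$
Apply Lemma 10 to the bodies $s_iK$ and $s_jQ$, and then use the hypothesis of the theorem:
$$c\nu\le\ln N\Big(K,\frac{c\nu}{s_is_j}Q^\circ\Big)\le\Big(\frac{s^2}{c\nu}\Big)^p.$$
Thus $\nu\le Cs^{2p/(1+p)}=Cs^q$, that is, $f\le C$. ◀

## 4 Lower Bounds

We give a different example for each of the three ranges of $p$. Each is scaled into $\mathcal A_p$ using the identity $N_\delta(\lambda A)=N_{\delta/\lambda}(A)$.

### 4.1 The Identity Matrix

► **Theorem 12.** *For $0<p<1$, $R_p(\epsilon)=\Omega(\epsilon^{-2p/(2-p)})$.*

**Proof.** Round each coordinate of a probability vector down to a multiple of $\delta$. With $u=\lfloor1/\delta\rfloor$, this gives
$$\ln N_\delta(I_n)\le\ln\binom{n+u}{u}\le Cn^{1-p}u^p.$$
The last step uses the bound $u\ln(2en/u)$ for $1\le u\le n$ and the bound $n\ln(2eu/n)$ for $u\ge n$. Hence $\lambda I_n\in\mathcal A_p$ for $\lambda=cn^{1-1/p}$.

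Suppose that $B$ is entrywise within $1/(2\sqrt n)$ of $I_n$. Then $\mathrm{Tr}\,B\ge n/2$ and $\|B\|_F\le\frac32\sqrt n$, so $\mathrm{rank}(B)\ge(\mathrm{Tr}\,B)^2/\|B\|_F^2\ge n/9$. Thus $R_p(\epsilon)\ge n/9$ whenever $\epsilon\le\frac c2n^{1/2-1/p}$. ◀

For the other two examples we use the usual dual form of the trace norm bound.

► **Lemma 13.** *Let $A\in[-1,1]^{n\times n}$, and let $Z\ne0$ be an $n$-by-$n$ matrix with $A_{ij}Z_{ij}=|Z_{ij}|$ for all $i,j$. Then*
$$\mathrm{rank}_{1/2}(A)\ge\Big(\frac{\sum_{i,j}|Z_{ij}|}{3n\|Z\|_{\mathrm{op}}}\Big)^2.$$

**Proof.** If $B$ has rank $d$ and is entrywise within $1/2$ of $A$, then
$$\tfrac12\sum_{i,j}|Z_{ij}|\le\mathrm{Tr}(Z^TB)\le\|Z\|_{\mathrm{op}}\sqrt d\,\|B\|_F\le\tfrac32n\sqrt d\,\|Z\|_{\mathrm{op}}.\qquad◀$$

### 4.2 Greater-Than and Hadamard Matrices

Let $T$ be the $M$-by-$M$ sign matrix with $T_{ij}=1$ exactly when $j\le i$. Let $H$ be a Hadamard matrix of order $D\ge4$. In $T\otimes H$, the rank lower bounds for the two factors multiply, while the costs of covering essentially add.

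► **Lemma 14.** *For all $\delta>0$,*
$$\ln N_\delta(T\otimes H)\le C\big(\ln M+\sqrt D\ln^{3/2}D\big)/\delta.$$

**Proof.** For $\delta\ge1$ one cube suffices. For $\delta<1$ it is enough to construct a cover of radius $C\delta$ of the stated size.

Split a probability vector into blocks $x_1,\dots,x_M\in\mathbb R^D$, and put
$$y_i=\sum_{j\le i}Hx_j,\qquad\tau_i=\sum_{j\le i}\|x_j\|_1.$$
The image of this vector under $T\otimes H$ is $(2y_i-y_M)_{i\le M}$, so it suffices to describe every $y_i$ to within $C\delta$.

Let $z:[0,1]\to\mathbb R^D$ be the piecewise linear curve with $z(0)=0$ and $z(\tau_i)=y_i$. Its derivative lies in $\mathrm{conv}(H)$, so it is 1-Lipschitz in $\ell_\infty$. Round the $\tau_i$ down to multiples of $\delta$. The rounded sequence is determined by the first index at which it reaches each positive multiple, so there are at most $M^{1/\delta}$ such sequences. It remains to describe $z$ to within $C\delta$.

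Divide an interval $[t_0,t_0+\ell]$ into $k\le D$ equal parts. On each part, the increment of $z$ is $\ell/k$ times a point of $\mathrm{conv}(H)$. Replace these points independently by random columns of $H$ with the same means. Apply Hoeffding's inequality to each of the at most $D^2$ pairs of a partial sum and a coordinate. By a union bound, one of the $D^k$ sequences of columns describes $z(t)-z(t_0)$ on the whole interval to within $C\ell\sqrt{(\ln D)/k}$.

If $\delta\ge\sqrt{(\ln D)/D}$, apply this to $[0,1]$ with $k=\lceil\delta^{-2}\ln D\rceil\le D$. The logarithm of the number of descriptions is $k\ln D\le2\sqrt D\ln^{3/2}D/\delta$.

Otherwise, divide $[0,1]$ into $u=\lceil\delta^{-1}\sqrt{(\ln D)/D}\,\rceil$ equal intervals and use $k=D$ on each. To stop errors from accumulating, also record the value of $z$ at the start of each interval, rounded to $\delta\mathbb Z^D$. One such value, together with the columns chosen for its interval, determines the next to within $C\delta$. This leaves at most $C^D$ possibilities for the next value. The logarithm of the number of descriptions is at most $u(D\ln D+CD)\le C\sqrt D\ln^{3/2}D/\delta$. ◀

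► **Theorem 15.** *$R_1(\epsilon)=\Omega\big(\epsilon^{-4}/\ln^3(1/\epsilon)\big)$.*

**Proof.** The Hilbert matrix $Z_{ij}=1/(i-j+\frac12)$ has sign pattern $T$ and satisfies $\sum|Z_{ij}|\ge cM\ln M$. By Hilbert's inequality, $\|Z\|_{\mathrm{op}}\le\pi$. Lemma 13, applied with $Z\otimes H$, gives
$$\mathrm{rank}_{1/2}(T\otimes H)\ge cD\ln^2M.$$
For a small constant $c'$, choose the largest $M$ and the largest power of two $D$ such that $\ln M$ and $\sqrt D\ln^{3/2}D$ are both at most $c'/\epsilon$. By Lemma 14, $2\epsilon(T\otimes H)\in\mathcal A_1$. Since $\ln M=\Theta(1/\epsilon)$ and $D=\Theta(\epsilon^{-2}/\ln^3(1/\epsilon))$, the theorem follows. ◀

### 4.3 Graphs of Large Girth

Fix $p>1$ and a positive integer $g$ with $1+1/g<p$.

► **Lemma 16.** *Let $A\in\{-1,0,1\}^{n\times n}$ with $n\ge2$. Suppose that the bipartite graph of its nonzero entries has girth greater than $4g$. Then $\ln N_\delta(A)\le C\delta^{-p}\ln n$ for all $\delta>0$.*

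**Proof.** We may assume that $\delta<1$. Put $u=\lceil2/\delta\rceil$ and $\tau=1/(2u^{1+1/g})$. Write a probability vector as $x'+x''$, where $x'$ consists of its coordinates greater than $\tau$. We claim that fewer than $u$ coordinates of $Ax''$ exceed $\delta$ in absolute value.

Suppose otherwise, and select $u$ such rows. Let $t_j$ be the number of selected rows adjacent to column $j$, and join these $t_j$ rows by a path. Doing this for every $j$ gives a multigraph on the $u$ selected rows with $\sum_j(t_j-1)_+$ edges.

This multigraph has no cycle of length at most $2g$, including length two. Indeed, such a cycle must use edges from at least two columns. Replace each maximal run of edges from one column by the two-step path through that column. The result is a closed non-backtracking walk of length at most $4g$ in the bipartite graph, which is impossible.

By the Moore bound, a graph on $u$ vertices with girth greater than $2g$ has at most $2u^{1+1/g}$ edges. Therefore
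$$2\le u\delta<\sum_jt_jx''_j\le1+\tau\sum_j(t_j-1)_+\le2.$$
This contradiction proves the claim.

Now record the fewer than $1/\tau$ nonzero coordinates of $x'$ to within $\delta\tau$. Also record the fewer than $u$ large coordinates of $Ax''$ to within $\delta$. These data determine $A(x'+x'')$ to within $2\delta$. Hence
$$\ln N_{2\delta}(A)\le C\delta^{-1-1/g}\ln(n/\delta)\le C\delta^{-p}\ln n.\qquad◀$$

► **Theorem 17.** *For $p>1$, $R_p(\epsilon)=\exp(\Theta(\epsilon^{-p}))$.*

**Proof.** The upper bound was noted in the introduction. By a theorem of Erdős and Sachs [6], for every $D\ge3$ there is a $D$-regular graph of girth greater than $4g$ on $n\le D^C$ vertices. Its bipartite double cover has $n$ vertices on each side and no smaller girth.

Marcus, Spielman and Srivastava [10] show that the biadjacency matrix of any $D$-regular bipartite graph has a signing $A$ with $\|A\|_{\mathrm{op}}\le2\sqrt{D-1}$. For such a signing of our graph, Lemma 13 with $Z=A$ gives $\mathrm{rank}_{1/2}(A)\ge D/36$. By Lemma 16, $2\epsilon A\in\mathcal A_p$ when $D=\lfloor\exp(c\epsilon^{-p})\rfloor$. ◀

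The same matrices show that the scale $\epsilon/d$ in [1, Theorem 25] cannot be enlarged by any power of $d$. So the improvement in Corollary 5 depends on using more than one scale.

► **Corollary 18.** *For every $\eta\in(0,1)$ there is a sequence of matrices $A$ with entries in $\{-1,0,1\}$ such that $d=\mathrm{rank}_{1/2}(A)$ tends to infinity and $N_\delta(A)=2^{o(d)}$ for $\delta=d^{-1+\eta}$.*

**Proof.** Choose $p>1$ with $p(1-\eta)<1$. The matrices above have $\ln n=O(\ln d)$, so Lemma 16 gives $\ln N_\delta(A)=O(d^{p(1-\eta)}\ln d)$. ◀

## 5 Conclusion and Open Problems

Whether small covers force low approximate rank depends on how $\ln N_\delta(A)$ compares with $1/\delta$. If it grows like a smaller power of $1/\delta$, the matrix factors well through Euclidean space and has $\epsilon$-approximate rank $o(\epsilon^{-2})$, whatever its size. If it grows like a larger power, then rounding the columns to a cover is essentially the best that can be done.

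The main question left open is the exponent of $R_1(\epsilon)$, which we have placed between 4 and 5. The gap comes from the factor $\ln n$ lost in passing from $\gamma_2$ to rank. The same factor separates the bounds $\Omega(\log^2n)$ and $O(\log^3n)$ for the approximate rank of the greater-than matrix [2].

Our proof of Theorem 1 is also not algorithmic. It would be interesting to find, in polynomial time, an approximation of the rank promised by Corollary 5.

## References

1. N. Alon, T. Lee, and A. Shraibman. The cover number of a matrix and its algorithmic applications. In *APPROX/RANDOM*, pages 34–47, 2014.
2. N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.
3. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. B. Carl. Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.*, 41:290–306, 1981.
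5. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42:2340–2381, 2014.
6. P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12:251–257, 1963.
7. T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 33:155–171, 1979.
8. Y. Gordon, H. König, and C. Schütt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory*, 49:219–239, 1987.
9. G. G. Lorentz, M. von Golitschek, and Y. Makovoz. *Constructive Approximation: Advanced Problems*. Springer, 1996.
10. A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182:307–325, 2015.
11. J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020(3):751–780, 2020.
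12. C. A. McCarthy. $c_p$. *Israel J. Math.*, 5:249–271, 1967.
13. A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97:637–642, 1986.
14. G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.
15. A. Pietsch. *Operator Ideals*. North-Holland, 1980.
16. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
17. I. Steinwart. A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths. arXiv:1606.05500, 2016.
18. M. Ullrich. On bounds between all s-numbers and widths of convex sets. arXiv:2608.05024, 2026.
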